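# The Number of Hidden States Needed for Pearl's Calculus to Be Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the do-calculus in causal Bayesian networks where every variable, hidden or not, has a known finite number of states and the observed distribution is positive. We ask how many states the hidden variables must have for the calculus to remain complete. When every observable variable has at least three states, we prove completeness on all graphs, provided that a hidden variable with $k$ children has at least $k$ states if it is a root and at least $2k+2$ otherwise. The bound for roots is sharp for every $k\ge3$, and the other bound is sharp within a factor of two. In semi-Markovian graphs with such observable variables, two hidden states therefore suffice. For semi-Markovian graphs with $n$ binary observable variables, we prove that the number needed in the worst case is $2^{\Theta(n)}$.

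## 1 Introduction

This paper deals with the identification of a causal effect $P_T(S)$ from a causal graph and a positive observed distribution, when the number of states of each variable is also known.

The three rules of the do-calculus were introduced in [Pearl, 1995]. Building on the factorization of [Tian and Pearl, 2002], Shpitser and Pearl [2006] proved them complete for semi-Markovian graphs, in which each hidden variable is a root with two observable children. Huang and Valtorta [2006a, 2006b] proved them complete for general causal Bayesian networks. Completeness means that, when the rules fail, two models agree on the observed distribution and disagree on the effect. In these theorems the state spaces of the two models may be chosen freely. The transformation from general networks to semi-Markovian ones also relies on this freedom.

Later work considered fixed state spaces. A hidden variable with few states imposes additional constraints [Zjawin et al., 2021], and it can make an effect identifiable under rank conditions or for generic parameters [Kuroki and Pearl, 2014, Allman et al., 2015]. Such identification results leave out exceptional models, whereas the completeness theorem concerns all models with a positive observed distribution. In the other direction, sufficiently many hidden states are no restriction at all [Rosset et al., 2018, Zhang et al., 2022], but the resulting bounds are in general exponential or larger.

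The closest work is [Chen and Darwiche, 2025]. It states that, in semi-Markovian graphs, constraints on states do not by themselves affect identifiability. Our Theorem 1 confirms this when no observable variable is binary. Our Theorem 3 shows that it cannot hold for binary observable variables together with bounded hidden ones, even for some exponentially large bounds. The incompleteness result of [Kivva et al., 2026] concerns a different problem, in which the joint observed distribution is not available.

We prove three results.

1. If all observable variables have at least three states, the calculus is complete as soon as each hidden variable with $k$ children has $k$ states if it is a root, and $2k+2$ states otherwise (Theorem 1). These bounds do not depend on the size of the graph.
2. For every $k\ge3$, giving $k-1$ states to the roots with $k$ children is not enough, whatever the observable state spaces are. For $k\ge2$, giving $k$ states to the non-roots is not enough (Theorem 2).
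3. For semi-Markovian graphs with $n\ge21$ binary observable variables, the number of hidden states that guarantees completeness lies between $2^{\lfloor n/3\rfloor-7}+2$ and $2^n$ (Theorem 3). The lower bound holds even when only one hidden variable is restricted.

Section two fixes the notation, and section three recalls when the calculus succeeds. Sections four, five and six prove the three results in order. Section seven concludes.

## 2 Definitions and Notations

A *causal graph* $G$ is a finite directed acyclic graph whose nodes are observable or hidden variables. The set of observable variables is $N$, and $n=|N|$. Capital letters denote variables or sets of variables, and lower case letters denote their values. A *root* is a node without parents. Every node counts as its own ancestor. We write $[\,\cdot\,]$ for the indicator of a condition. In figures of the form $A\leftrightarrow B$, the arrow stands for a hidden root whose only children are $A$ and $B$.

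A *state assignment* $\kappa$ gives each variable $V$ a finite number $\kappa(V)\ge2$ of states. A *model* on $(G,\kappa)$ consists of a conditional probability table $p(v\mid pa(V))$ for each variable.

For $A\subseteq N$, let $A^+$ consist of $A$ and of the hidden nodes that have a directed path to $A$ with no observable internal node. Let $G_A$ be the subgraph induced on $A^+$, and put

$$Q[A]=\sum_{A^+\setminus A}\ \prod_{V\in A^+}p(v\mid pa(V)). \tag{1}$$

The observed distribution is $P(N)=Q[N]$. For disjoint $S,T\subseteq N$, the causal effect is $P_T(S)=\sum_{N\setminus(S\cup T)}Q[N\setminus T]$.

The *c-components* of $G_A$ are the connected components that remain when only the edges with a hidden tail are kept.

**Definition 1** The effect $P_T(S)$ is *$\kappa$-identifiable* if any two models on $(G,\kappa)$ with the same positive $P(N)$ have the same $P_T(S)$.

An effect is *derivable* if the three rules and standard probability manipulations transform it into an expression in $P(N)$ alone. As in [Huang and Valtorta, 2006b], a derivation uses the graph and makes no use of $\kappa$. A derivable effect is thus $\kappa$-identifiable for every $\kappa$.

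**Definition 2** The do-calculus is *complete for* $(G,\kappa)$ if every $\kappa$-identifiable effect $P_T(S)$ is derivable.

Any state can be replaced by several equally likely copies that the children do not distinguish. To show that an effect is not $\kappa$-identifiable, it is therefore enough to use at most $\kappa(V)$ states for each $V$. When two models are under discussion, $\Delta$ denotes the difference between their values of a quantity.

## 3 The Criterion for Derivability

We use two known results. The first is from [Tian and Pearl, 2002] and appears as Lemmas 1 and 2 of [Huang and Valtorta, 2006b].

**Lemma 1** *Let $B\subseteq N$ and $Q[B]>0$.*

*(i) If $A\subseteq B$ contains all its observable ancestors in $G_B$, then $Q[A]=\sum_{B\setminus A}Q[B]$.*

*(ii) If $B_1,\dots,B_l$ are the observable parts of the c-components of $G_B$, then $Q[B]=\prod_iQ[B_i]$, and each $Q[B_i]$ is determined by $Q[B]$.*

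Let $D$ be the set of observable ancestors of $S$ in $G_{N\setminus T}$. Then

$$P_T(S)=\sum_{D\setminus S}Q[D]. \tag{2}$$

Call a pair $(C,F)$ with $C\subsetneq F\subseteq N$ an *obstruction* if

- $C^+$ is a c-component of $G_D$,
- $G_F$ has a single c-component, and
- every node of $F$ is an ancestor of $C$ in $G_F$.

**Lemma 2** [Huang and Valtorta, 2006a, 2006b] *The effect $P_T(S)$ is derivable if and only if it has no obstruction.*

This restates Theorems 1 and 2 of [Huang and Valtorta, 2006b]. Their procedure Identify fails only when it reaches an obstruction. Conversely, if $(C,F)$ is an obstruction, every set that the procedure visits for $C$ contains $F$, so it fails.

## 4 Completeness with Few Hidden States

Fix an obstruction $(C,F)$. We first build two models that agree on $Q[F]$ and differ on $Q[C]$, and then carry the difference to $S$. The use of parities along a tree comes from [Shpitser and Pearl, 2006]. A direct parity construction spends $2^{k-1}$ states on a hidden root with $k$ children. We avoid this cost by interpolation, in the spirit of the moment matching of [Chen and Moitra, 2019].

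**Lemma 3** *Let $J$ be a nonempty finite set, let $u$ range over $0,\dots,|J|$, and let $\epsilon>0$.*

*(a) Given $j_0\in J$, there are numbers $\theta_j(u)\in(-\epsilon,\epsilon)$, $j\in J$, with two properties. Each of $\theta_{j_0}(u)$ and $\prod_j\theta_j(u)$ takes both signs as $u$ varies. The span of the functions $\phi_u(\pi)=\prod_j(1+\theta_j(u)\pi_j)$ on $\{\pm1\}^J$ is closed under multiplication by $\prod_j\pi_j$.*

*(b) Given $I\subseteq J$, there are numbers $\theta_j(u)\in(-\epsilon,\epsilon)$, with $\sum_u\theta_j(u)=0$ for $j\in I$, and weights $\lambda(u)$, such that for all $a_j,b_j$*

$$\sum_u\lambda(u)\prod_{j\in J}(a_j+\theta_j(u)b_j)=\prod_{j\in I}b_j\prod_{j\notin I}(a_j+b_j). \tag{3}$$

*If $I$ is nonempty, then $\sum_u\lambda(u)=0$.*

*Proof*: (a) Take small numbers $0<t_0<a<t_1<\dots<t_{|J|}$. Put $\theta_{j_0}(u)=(t_u-a)/(1-at_u)$, and put $\theta_j(u)=t_u$ for $j\ne j_0$. The sign conditions hold. If $e_i$ denotes the $i$th elementary symmetric polynomial, then

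$$\phi_u=\frac{1-a\pi_{j_0}}{1-at_u}\sum_{i=0}^{|J|}t_u^i\,e_i(\pi).$$

The $t_u$ are distinct, so the $\phi_u$ have the same span as the functions $(1-a\pi_{j_0})e_i$. Multiplication by $\prod_j\pi_j$ turns $e_i$ into $e_{|J|-i}$.

(b) Take small distinct numbers $t_u$ with sum zero. Put $\theta_j(u)=t_u$ for $j\in I$, and $\theta_j(u)=t_u/(1+t_u)$ otherwise. Multiplied by $(1+t_u)^{|J\setminus I|}$, the product on the left of (3) is the value at $t_u$ of

$$\prod_{j\in I}(a_j+tb_j)\prod_{j\notin I}\bigl(a_j+t(a_j+b_j)\bigr).$$

The right side of (3) is the coefficient of $t^{|J|}$ in this polynomial, which is a fixed linear combination of its $|J|+1$ values. For the last claim, set $a_j=1$ and $b_j=0$. □

Put $O=F^+\setminus C^+$. Every hidden parent of a node of $C^+$ lies in $C^+$, so every hidden node of $O$ has a child in $O$. For each $Z\in F\setminus C$ choose a child $\alpha(Z)\in F^+$, and let

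$$E=\{Z\in F\setminus C:\alpha(Z)\in C^+\}.$$

The last node of $O$ in a topological order belongs to $E$. We can therefore fix signs $\eta_Z$, $Z\in E$, whose product is $-1$.

**Lemma 4** *Let the variables of $F$ take the values $\pm1$. There are two systems of positive tables for the nodes of $F^+$, equal except at one node of $C$, with the following properties.*

*A hidden node with $k$ children has at most $k$ states if it is a root, and at most $k+1$ otherwise. Each table depends only on parents in $F^+$, except that the table of a non-root $V\in C^+$ also depends on a number $\gamma_V\in[-1,1]$. With $\gamma_V=1$ for roots, there is a constant $c\neq0$ such that, for all values of these numbers,*

$$\Delta Q[F]=0,\qquad \Delta Q[C]=c\prod_{V\in C}v\prod_{V\in C^+}\gamma_V\prod_{Z\in E}[z=\eta_Z]. \tag{4}$$

*Proof*: For each hidden node of $F^+$ select one outgoing edge, leading into $C^+$ if the node is in $C^+$ and into $O$ otherwise. These edges form a forest, since a cycle among them would be a directed cycle. Using edges with hidden tails, extend those in $C^+$ to a spanning tree of $C^+$, and then extend the whole to a spanning tree of $F^+$.

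Hang this tree from a node $V^*\in C$. Every node below a node of $O$ is then in $O$. Define

$$g_V=\prod_{\alpha(Z)=V}z\quad(V\in O),\qquad g_V=\gamma_V\prod_{\alpha(Z)=V}[z=\eta_Z]\quad(V\in C^+).$$

The *sum at* $V$ is the product of the tables in the subtree headed by $V$, summed over the hidden variables of that subtree. Working upwards, we define the tables and two functions $A_V,B_V$ of the observable variables. There are two types of node.

- *Type in*: the tree edge above $V$ points into $V$, or $V=V^*$. The table of $V$ will contain a parameter $\theta$ and be positive for small $|\theta|$. The sum at $V$ will be $A_V+\theta B_V$. If $V\ne V^*$, then $\theta$ will later be made a function of the state of the hidden node above $V$.
- *Type out*: the edge above $V$ points out of $V$, so $V$ is hidden. The sum at $V$ will be $A_V$. Inserting a suitable function $f_V$ of the state of $V$ into this sum will give $B_V$.

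Let $W$ range over the parents of $V$ that are its lower neighbors in the tree, and put

$$h=g_V\prod_Wf_W,\qquad A_0=\prod_WA_W,\qquad B_0=g_V\prod_WB_W.$$

Summing over the subtrees of these parents turns $1$ into $A_0$ and $h$ into $B_0$. Let $V_1,\dots,V_d$ be the children of $V$ that are its lower neighbors, and write $A_j,B_j$ for their functions.

For $V\in O$, let $\pi_V=\pm1$ be the product of all the observable values and all the factors $g$ in the subtree of $V$. We will maintain

$$B_V=\pi_VA_V\qquad(V\in O) \tag{5}$$

and, for $V\in C^+$,

$$B_V=\begin{cases}vB_0/2&V\text{ observable},\\[2pt] B_0\prod_{V_j\in C^+}B_j\prod_{V_j\in O}(A_j+B_j)&V\text{ hidden}.\end{cases} \tag{6}$$

If $V$ is observable, it is of type in and $d=0$. Give it the table $(1+\theta vh)/2$. Then $A_V=A_0/2$ and $B_V=vB_0/2$, which gives (5) or (6).

Now let $V$ be hidden. Let $J=\{1,\dots,d\}$, with the index $0$ added when $V$ is a non-root of type out. Then $|J|\le k-1$ for a root and $|J|\le k$ otherwise. If $V$ is of type in, its selected edge leads to one of the $V_j$. So $J$ can be empty only for a root, which then gets one state and $f_V=1$.

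In all other cases give $V$ the states $u=0,\dots,|J|$. In state $u$, the parameter of $V_j$ is $\theta_j(u)$. We choose these numbers, a positive distribution $\mu(u)$ and weights $\lambda(u)$ from Lemma 3, with $\epsilon$ small enough to keep all tables positive.

- If $V\in C^+$, use part (b). Let $I$ contain the $j$ with $V_j\in C^+$, and also $0$ if $0\in J$. Let $\mu$ be uniform.
- If $V\in O$, use part (a), with $j_0=0$ if $0\in J$. Choose $\mu$ so that $\theta_0$ has mean zero if $0\in J$, and so that $\prod_j\theta_j$ has mean zero if $V$ is of type in. At most one of these requirements applies. Then choose $\lambda$ so that
$$\sum_u\lambda(u)\phi_u=\Bigl(\prod_{j\in J}\pi_j\Bigr)\sum_u\mu(u)\phi_u. \tag{7}$$

In both cases $\sum_u\mu(u)\theta_0(u)=0$ when $0\in J$. Also $\sum_u\lambda(u)=0$ when $V$ is of type in. In the first case this holds because the selected edge makes $I$ nonempty, and in the second it follows by averaging (7) over $\pi$. Hence the following is a probability table:

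$$p(u\mid pa(V))=\begin{cases}\mu(u)+\theta\lambda(u)h&V\text{ of type in},\\ \mu(u)&V\text{ a root},\\ \mu(u)(1+\theta_0(u)h)&\text{otherwise}.\end{cases}$$

For type out, put $f_V=\lambda/\mu$. The functions $A_V$ and $B_V$ are now

$$\sum_u\mu(u)\prod_{j\in J}(A_j+\theta_j(u)B_j)\quad\text{and}\quad\sum_u\lambda(u)\prod_{j\in J}(A_j+\theta_j(u)B_j),$$

multiplied by $A_0$ and $B_0$ respectively when $0\notin J$. For $V\in C^+$, identity (3) gives (6). For $V\in O$, induction gives $B_j=\pi_jA_j$ for $0\le j\le d$, with signs $\pi_j$ whose product is $\pi_V$. So (7) gives (5).

The two systems are obtained by giving $V^*$ a small parameter $\theta^*\neq0$ or the parameter $0$. By (5) and (6),

$$\Delta Q[F]=\theta^*B_{V^*}=\theta^*2^{-|C|}\prod_{V\in C}v\prod_{V\in C^+}g_V\prod_WA_W(1+\pi_W), \tag{8}$$

where $W$ now ranges over the uppermost nodes of $O$. In $\prod_W\pi_W$, each variable of $E$ occurs once and every other variable of $F\setminus C$ occurs twice. Thus $\prod_W\pi_W=\prod_{Z\in E}z$. If all the $g_V$ in (8) are nonzero, this product is $-1$, and some factor $1+\pi_W$ vanishes. So $\Delta Q[F]=0$.

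To compute $\Delta Q[C]$, omit the tables of $O$. This replaces each pair $(A_W,B_W)$ by $(1,0)$. Since (3) is an identity, (6) still holds, and we obtain (8) without its last product. □

The paths from $C$ to $S$ may pass through $O$, whose tables are already in use. This is where a third observable state is needed.

**Lemma 5** *There are two models on $G$ with the same positive $P(N)$ and different $P_T(S)$, in which each observable variable has at most three states, and each hidden variable with $k\ge1$ children has at most $k$ states if it is a root and at most $2k+2$ otherwise. Childless hidden variables have one state.*

*Proof*: Start from Lemma 4 and give each node outside $F^+$ one state. Call the states used so far *old states*. Let $L$ consist of the nodes of $D^+\setminus C^+$ that are not hidden roots. For each $Z\in(C\cup L)\setminus S$ choose a child $\sigma(Z)\in D^+$. This child lies in $C^+\cup L$.

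Mark every old state of each hidden node of $L$. Mark exactly one old state of each observable $Z\in L$, namely $\eta_Z$ if $Z\in E$. Split each marked state into two states with labels $\omega_Z=\pm1$, and give unmarked states the label $0$. For $Z\in C$ put $\omega_Z=z$. The numbers of states are now as claimed.

Multiply the table of $Z\in L$ by $\rho_Z$, where $\rho_Z=1$ at an unmarked state and

$$\rho_Z=\frac12\Bigl(1+\frac{\omega_Z}{2}\prod_{\sigma(Z')=Z}\omega_{Z'}\Bigr)$$

at a marked one. For $V\in C^+$ put $\gamma_V=\prod_{\sigma(Z)=V}\omega_Z$. This is a function of observable parents of $V$, because the hidden parents of $V$ lie in $C^+$. In every other respect the tables of Lemma 4 use only old states.

The factors $\rho_Z$ do not involve the old states of hidden nodes. So $P(N)$ is the quantity $Q[F]$ of Lemma 4, multiplied by the sum of $\prod_{Z\in L}\rho_Z$ over the hidden labels. It is positive, and it is the same in the two models.

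Each $Z\in E$ has a child in $D^+$, so it lies in $L$ or in $T$. Choose $t$ so that $z=\eta_Z$ for $Z\in E\cap T$. We compare the expectations of $\prod_{Z\in S}\omega_Z$ under $P_t$. By (2) and Lemma 1, their difference is

$$\sum_D\Delta Q[C]\;Q[D\setminus C]\prod_{Z\in S}\omega_Z. \tag{9}$$

Expand (9) by (1) and (4), and sum over the labels of $L$ in reverse topological order. When $Z$ is reached, $\omega_Z$ occurs exactly once as a factor outside $\rho_Z$. This factor comes from $S$, from $\gamma_{\sigma(Z)}$, or from the summation already done at $\sigma(Z)$. An unmarked state therefore contributes zero, and a marked state contributes

$$\sum_{\omega_Z=\pm1}\omega_Z\rho_Z=\frac12\prod_{\sigma(Z')=Z}\omega_{Z'}.$$

In the same way, each $Z\in C$ acquires exactly one factor $z$, which cancels its factor in $\prod_{V\in C}v$. At the marked states, all indicators in (4) equal one. What remains is $c\,2^{-|L|}$ times a nonempty sum of products of positive table entries. So (9) is not zero. □

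Lemmas 2 and 5 give the first result.

**Theorem 1** *Let $G$ be any causal graph. Suppose that $\kappa$ gives every observable variable at least three states, every hidden root with $k$ children at least $k$ states, and every other hidden variable with $k$ children at least $2k+2$ states. Then the do-calculus is complete for $(G,\kappa)$.*

In particular, in a semi-Markovian graph with no binary observable variable, the calculus is complete for every state assignment.

## 5 Sharpness of the Bound

For $d\ge2$, let $H_d$ have the observable variables $Y_0,\dots,Y_{2d}$, $Z_1,\dots,Z_{2d-1}$, $X$ and $S$. It contains

- the path $Z_1\to\dots\to Z_{2d-1}\to X\to Y_{2d}$, and $Y_j\to S$ for all $j$;
- $Z_1\leftrightarrow X$, and $Z_j\leftrightarrow Y_j$ for $1\le j\le2d-1$;
- a hidden root $U$ with children $Y_0,Y_1,\dots,Y_d$;
- a hidden root $U'$ with children $Y_0,Y_{d+1},\dots,Y_{2d}$.

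Put $C=\{Y_0,\dots,Y_{2d}\}$. The pair $(C,N\setminus\{S\})$ is an obstruction for $P_X(S)$, so this effect is not derivable.

**Lemma 6** *For $1\le j\le2d$, a positive $P(N)$ determines $\sum_{y_j}Q[C]=Q[C\setminus\{Y_j\}]$.*

*Proof*: We use Lemma 1 repeatedly. First sum out $S$ and $Y_j$. If $j=2d$, the set $C\setminus\{Y_j\}$ now contains all its observable ancestors, and we are done. For the other $j$, the same is true once $X$ has been removed.

If $j=1$, then $\{Z_1,X\}$ is the observable part of a c-component, and we divide by its factor. If $1<j<2d$, then $Z_j$ is the only observable node of its c-component, and we divide by its factor. Next we sum out $Z_1,\dots,Z_{j-1}$. This leaves $X$ as the only observable node of its c-component, and we divide again. □

A mixture of few product distributions is determined by its marginals of low order [Chen and Moitra, 2019, Gordon and Schulman, 2022]. Comparing two such mixtures ordinarily costs a factor of two in the number of states. The two roots of $H_d$ remove this factor, because each of them can deal with one model.

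**Lemma 7** *If $\kappa(U)\le d$ and $\kappa(U')\le d$, then $P_X(S)$ is $\kappa$-identifiable in $H_d$.*

*Proof*: We may assume that both roots have the states $1,\dots,d$. Fix $x$ and $y_0$. In any model,

$$Q[C]=\sum_{u,u'}p(u)p(u')p(y_0\mid u,u')\prod_{j=1}^{d}q_j(y_j\mid u)\prod_{j=d+1}^{2d}q_j(y_j\mid u'), \tag{10}$$

where the $q_j$ are probability tables.

Take two models with the same positive $P(N)$. For $j\le d$, let $\mu_j=q_j(\cdot\mid u=j)$ in the first model. For $j>d$, let $\mu_j=q_j(\cdot\mid u'=j-d)$ in the second. Define commuting linear operators by

$$L_jf=f-\mu_j(y_j)\sum_{y_j}f.$$

For $j\le d$, the operator $L_j$ annihilates the terms of (10) with $u=j$ in the first model. For $j>d$, it annihilates those with $u'=j-d$ in the second. Hence $L_1\cdots L_{2d}\,\Delta Q[C]=0$.

By Lemma 6, every $L_j$ fixes $\Delta Q[C]$. So $\Delta Q[C]=0$, and the models agree on $P_x(s)=\sum_CP(s\mid c)Q[C]$. □

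A small change gives an example with non-roots. Replace the edge $U\to Y_d$ by a new hidden root with children $U$ and $Y_d$. Replace $U'\to Y_{d+1}$ in the same way. Now $U$ and $U'$ have $d$ children each. The obstruction and Lemma 6 are unchanged. Equation (10) still holds after conditioning on $U$ and $U'$, so Lemma 7 holds too.

Taking $d=k-1$ in $H_d$, and $d=k$ in the modified graph, we obtain the second result.

**Theorem 2** *For every $k\ge3$ there is a graph with two hidden roots of $k$ children each, for which the do-calculus is incomplete whenever both have at most $k-1$ states. For every $k\ge2$ there is a graph with two hidden non-roots of $k$ children each, for which it is incomplete whenever both have at most $k$ states. The numbers of states of all other variables are arbitrary.*

## 6 Binary Observable Variables

In this section the graphs are semi-Markovian and all observable variables are binary. We begin with an upper bound. It is of the same kind as the general bounds cited in section one, and its proof perturbs a model along a tree, as in [Evans, 2018].

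**Lemma 8** *If every hidden variable has at least $2^n$ states, the do-calculus is complete.*

*Proof*: Let $(C,F)$ be an obstruction, and let the observable values be $\pm1$. Choose a child $\alpha(Z)\in F$ for each $Z\in F\setminus C$, and a child $\sigma(Z)\in D$ for each $Z\in D\setminus S$. Put $\gamma_V=\prod_{\sigma(Z)=V}z$. Let $q_V(v)=(1+v\gamma_V/2)/2$ for $V\in D\setminus C$, and $q_V(v)=1/2$ otherwise.

Consider a tree of bidirected edges on a set $K$, a finite index set $J$, and functions $h_V^a$ of the observable parents of $V$, for $V\in K$ and $a\in J$. Make the hidden variable of each tree edge $e$ uniform on $|J|+1$ states, and choose orthonormal functions $\xi_e^a$ of it with mean zero. For small $\epsilon>0$, give $V\in K$ the table

$$q_V(v)+\epsilon v\sum_{a\in J}h_V^a\prod_{e\ni V}\xi_e^a.$$

Give every other observable variable the table $q_V$.

Expand a product of these tables. A term that uses the perturbation at some nodes of $K$, but not all, has mean zero, because some tree edge then occurs exactly once. In the term that uses all of them, orthonormality forces a common index $a$. Hence, for $A\subseteq N$,

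$$Q[A]=\prod_{V\in A}q_V+[K\subseteq A]\,\epsilon^{|K|}\Bigl(\sum_a\prod_{V\in K}vh_V^a\Bigr)\prod_{V\in A\setminus K}q_V. \tag{11}$$

For the first model take $K=C$, a single index, and $h_V=\gamma_V$. For the second take $K=F$, $J=\{\pm1\}^{F\setminus C}$, and

$$h_V^a=\prod_{\alpha(Z)=V}[z=a_Z]\times\begin{cases}\gamma_V&V\in C,\\ a_Vq_V(a_V)&V\in F\setminus C.\end{cases}$$

At most $2^{n-1}+1$ hidden states are used. Choose the two values of $\epsilon$ so that $\epsilon^{|K|}$ has a common value $c$.

In the second model, only the index $a$ that equals the actual values of $F\setminus C$ contributes to (11). So both models have

$$P(N)=\prod_{V\in N}q_V+c\prod_{V\in C}v\gamma_V\prod_{V\in N\setminus C}q_V.$$

Since $C^+$ is a c-component of $G_D$, we have $F\not\subseteq D$. Thus $\Delta Q[D]=c\prod_Cv\gamma_V\prod_{D\setminus C}q_V$. Multiply this by $\prod_Sv=\prod_Dv\gamma_V$, and sum over $D$ in reverse topological order. The result is $c\,2^{|C|-|D\setminus C|}\neq0$, so the effects differ. □

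For the lower bound, let $m\ge1$. The graph $G_m$ has the $3m+18$ observable variables

$$R,\ Y,\ S,\qquad B_0,\dots,B_m,\qquad X_0,\dots,X_5,$$
$$V_j,W_j\ \ (1\le j\le m),\qquad V'_i,W'_i\ \ (1\le i\le4).$$

Its edges between observable variables are those of the two paths

$$R\to W_1\to V_1\to\dots\to W_m\to V_m\to W'_1\to V'_1\to\dots\to W'_4\to V'_4\to S,$$
$$X_0\to X_1\to\dots\to X_5\to Y\to S,$$

together with an edge into $X_0$ from every $B_j$, $V_j$ and $V'_i$. Its bidirected edges form the tree

$$Y\leftrightarrow R\leftrightarrow X_0,\qquad R\leftrightarrow B_0\leftrightarrow V_1\leftrightarrow B_1\leftrightarrow\dots\leftrightarrow V_m\leftrightarrow B_m,$$
$$B_m\leftrightarrow X_5,\qquad B_m\leftrightarrow V'_i\leftrightarrow X_i\quad(1\le i\le4).$$

Let $U$ be the hidden variable of $R\leftrightarrow B_0$. It is the only hidden variable that we restrict.

Let $F$ be the set of observable nodes of this tree, and let $C=\{R,Y\}$. Then $(C,F)$ is an obstruction for $P_{X_5}(S)$, so the effect is not derivable. The idea is that a difference in $Q[C]$ can reach $S$ only if every $V_j$ responds to $W_j$. For binary variables, each such response is an invertible matrix, and concealing the difference then requires exponentially many states of $U$.

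From now on the observable values are $0$ and $1$. Put $K=F\setminus\{R,Y,X_0\}$, and write

$$q_j(v_j\mid w_j)=Q[V_j],\qquad q'_i(v'_i\mid w'_i)=Q[V'_i],\qquad \tau_i(x_i\mid x_{i-1})=Q[X_i],$$
$$Q_i(v'_i,x_i\mid w'_i,x_{i-1})=Q[\{V'_i,X_i\}].$$

Here $\tau_i$ is defined for $1\le i\le5$. The marginals of $Q_i$ are $q'_i$ and $\tau_i$.

**Lemma 9** *Two models on $G_m$ with the same positive $P(N)$ agree on $Q[F]$, $Q[K]$ and all the $q_j,q'_i,\tau_i,Q_i$, and these are positive. If they disagree on $P_{X_5}(S)$, then $\Delta Q[C]\ne0$ and all the $2\times2$ matrices $q_j,q'_i$ are invertible.*

*Proof*: By Lemma 1, $P(N)$ determines $Q[F]$ and the tables of $S$, $W_j$ and $W'_i$. The factorizations

$$\sum_rQ[F]=Q[Y]\,Q[X_0]\,Q[K],\qquad \sum_{b_0,\dots,b_m}Q[K]=\tau_5\prod_{j=1}^mq_j\prod_{i=1}^4Q_i \tag{12}$$

are factorizations into c-components. So all their factors are positive and determined as well.

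By (2),

$$P_{x_5}(s)=\sum_{r,y,v'_4}Q[C]\;\Omega(v'_4\mid r)\,p(s\mid y,v'_4).$$

Here $\Omega$ is the matrix product, along the first directed path, of the tables of the $W_j,W'_i$ and the matrices $q_j,q'_i$. It is the same in both models, so a disagreement requires $\Delta Q[C]\neq0$.

A singular $2\times2$ stochastic matrix does not depend on its input. If some $q_j$ or $q'_i$ is singular, then $\Omega$ does not depend on $r$. The effect then involves $Q[C]$ only through $\sum_rQ[C]=Q[Y]$, on which the models agree. □

**Lemma 10** *If $\kappa(U)\le2^{m-1}+1$, then $P_{X_5}(S)$ is $\kappa$-identifiable in $G_m$.*

*Proof*: Suppose that two models have the same positive $P(N)$ and disagree on the effect. By Lemma 9, we can fix $r,y,x_5$ with $\beta=\Delta Q[C]\ne0$. Let $o$ denote the values of all the $B_j,V_j,V'_i$. Put $w=(w_1,\dots,w_m)$ and

$$z=(w,w'_1,\dots,w'_4,x_0,\dots,x_4).$$

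*Step 1: a space of small dimension.* For a state $u$ of $U$, let $A_u(o,z)$ be the product of the tables of $K$, with $U=u$, averaged over the other hidden parents. Let $\mathcal E$ be the span of the functions $A_u$ of both models. The span from each model contains the common nonzero function $Q[K]$, so

$$\dim\mathcal E\le2\kappa(U)-1. \tag{13}$$

The only hidden parent shared by $K$ and $F\setminus K$ is $U$. So in each model

$$Q[F]=\sum_uc_u(o,x_0)A_u(o,z),$$

where $c_u(o,x_0)$ is $p(u)$ times the averaged product of the tables of $R$, $Y$ and $X_0$. Summing over $x_0$ removes the table of $X_0$. Thus $\bar c_u=c_u(o,0)+c_u(o,1)$ does not depend on $o$, and $\sum_u\bar c_u=Q[C]$.

Define elements of $\mathcal E$ by

$$\Gamma=\Delta\sum_u\bar c_uA_u,\qquad \Gamma_o=\Delta\sum_uc_u(o,0)A_u.$$

The equation $\Delta Q[F]=0$ says that $\Gamma_o(o,z)=0$ when $x_0=0$, and that $(\Gamma-\Gamma_o)(o,z)=0$ when $x_0=1$. That is,

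$$\Gamma_o(o,z)=x_0\,\Gamma(o,z). \tag{14}$$

Let $\mathcal F$ be the span of the functions $H(o,\cdot)$ of $z$, for all $H\in\mathcal E$ and all $o$. By (14), it contains every $x_0\Gamma(o,\cdot)$.

*Step 2: a linear map.* For $1\le i\le4$, put

$$\nu_i(x_i\mid x_{i-1})=Q_i(0,x_i\mid0,x_{i-1})-Q_i(0,x_i\mid1,x_{i-1}).$$

The sum of $\nu_i$ over $x_i$ is the constant $\delta_i=q'_i(0\mid0)-q'_i(0\mid1)$, which is nonzero by Lemma 9. We can therefore choose $x_1^*,\dots,x_4^*$ in turn so that $\nu_i(x_i^*\mid x_{i-1}^*)\ne0$ for $i=2,3,4$.

For a function $f(z)$ and $1\le i\le4$, define

$$(\Psi f)(w,i)=\sum_{x_0,\dots,x_{i-1}}\ \sum_{w'_l:\,l\ne i}(-1)^{x_0+\sum_{l\ne i}w'_l}\,\frac{f(z)}{\tau_i(x_i^*\mid x_{i-1})}, \tag{15}$$

where $w'_i=0$, and $x_l=x_l^*$ for $i\le l\le4$. The map $\Psi$ takes values in a space of dimension $4\cdot2^m$. If $f$ does not depend on $w'_l$, then $(\Psi f)(w,i)=0$ for all $i\ne l$.

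*Step 3: $\Psi$ maps $\mathcal F$ onto this space.* Summing $A_u$ over $b_0$ removes its dependence on $u$. So (12) gives

$$\sum_{b_0,\dots,b_m}\Gamma=\beta\,\tau_5\prod_jq_j\prod_iQ_i.$$

Sum this over $v'_l$, and set the other $v'_i$ to zero. By Step 1, for each $v\in\{0,1\}^m$ and $1\le l\le4$, the space $\mathcal F$ contains

$$f_{v,l}=x_0\,\tau_5\,\tau_l\prod_jq_j(v_j\mid w_j)\prod_{i\ne l}Q_i(0,x_i\mid w'_i,x_{i-1}).$$

This function does not depend on $w'_l$, so only component $l$ of $\Psi f_{v,l}$ can be nonzero. In that component, the sums over the $w'_i$ replace each $Q_i$ by $\nu_i$. Summing next over $x_{l-1},\dots,x_0$ gives

$$(\Psi f_{v,l})(w,l)=-\tau_5(x_5\mid x_4^*)\prod_{i<l}\delta_i\prod_{l<i\le4}\nu_i(x_i^*\mid x_{i-1}^*)\prod_jq_j(v_j\mid w_j).$$

This is a nonzero multiple of $\prod_jq_j(v_j\mid w_j)$. The $q_j$ are invertible, so these products span all functions of $w$. Hence

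$$\dim\Psi(\mathcal F)=4\cdot2^m. \tag{16}$$

*Step 4: an upper bound on the same dimension.* Take $H\in\mathcal E$ and any $o$. Change the coordinates of $o$ to zero in the order

$$V'_1,\dots,V'_4,\ B_m,V_m,\dots,B_1,V_1,B_0.$$

At each change, the value of $H$ at $1$ equals its sum over that coordinate minus its value at $0$. So $H(o,\cdot)$ equals $\pm H(0,\cdot)$ plus a signed sum of sums of $H$ over single coordinates. None of these coordinates has a child in $K$, so summing $A_u$ over one of them deletes its table. There are three cases.

(i) *A sum over $v'_l$.* It does not depend on $w'_l$, so its components $i\neq l$ under $\Psi$ vanish. With the table of $V'_l$ deleted, the table of $X_l$ averages to $\tau_l$, which is common to both models and cancels the denominator in component $l$ of (15). Summing over $x_{l-1},\dots,x_1$ then deletes the tables of those variables. What remains does not depend on $x_0$, and the sign $(-1)^{x_0}$ makes this component vanish too. So $\Psi$ annihilates the sum.

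(ii) *A sum over $b_j$.* Deleting the table of $B_j$ splits $A_u$ into two factors with no hidden variable in common. The factor on the side of $U$ depends on $z$ only through $w_1,\dots,w_j$. The other factor is $Q[K']$, where $K'$ consists of the nodes that $B_j$ separates from $R$ in the tree. It is a marginal of $Q[K]$, so it is common to both models. All coordinates of $o$ in $K'$ are already zero. Thus all such sums are multiples of one fixed function of $z$ by functions of $w_1,\dots,w_j$, and they lie in a space of dimension at most $2^j$.

(iii) *A sum over $v_j$.* The same argument applies, with a first factor that depends only on $w_1,\dots,w_{j-1}$. The dimension is at most $2^{j-1}$.

The functions $H(0,\cdot)$ span a space of dimension at most $\dim\mathcal E$. Therefore

$$\dim\Psi(\mathcal F)\le\dim\mathcal E+\sum_{j=0}^m2^j+\sum_{j=1}^m2^{j-1}=\dim\mathcal E+3\cdot2^m-2.$$

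With (13) and (16), this gives $2\kappa(U)\ge2^m+3$, contrary to the hypothesis. □

For $n\ge21$, take $m=\lfloor n/3\rfloor-6$ and add at most two isolated observable nodes to $G_m$. Lemmas 8 and 10 then give the third result.

**Theorem 3** *Let $\kappa^*(n)$ be the least number such that the do-calculus is complete on every semi-Markovian graph with $n$ binary observable variables whenever all hidden variables have at least $\kappa^*(n)$ states. For $n\ge21$,*

$$2^{\lfloor n/3\rfloor-7}+2\le\kappa^*(n)\le2^n.$$

*In the graph that gives the lower bound, only one hidden variable needs to be restricted.*

## 7 Conclusion

We have measured how far the completeness theorem of Huang and Valtorta extends to fixed finite state spaces and positive observed distributions. If no observable variable is binary, it holds under a condition on each hidden variable separately, and for hidden roots the sharp condition is one state per child. If the observable variables are binary, semi-Markovian graphs already require $2^{\Theta(n)}$ hidden states in the worst case.

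Two quantitative gaps remain. For hidden variables that have parents, the best bound in Theorem 1 lies between $k+1$ and $2k+2$. In Theorem 3, the coefficient of $n$ in the exponent lies between $1/3$ and $1$.
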